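# On a Direct Recovery of Joint Distributions from Swap Consistent Conditionals

Claude

*Autonomous unpublished manuscript*

**Abstract**

A masked prediction model supplies a conditional distribution for each variable given each subset of the others. Majid et al. (2025) proved that these conditionals come from one joint distribution exactly when all autoregressive orders agree, and exactly when a two-variable swap identity holds. We give a shorter proof. A single induction, whose step is one chain of equalities, produces the joint together with all its marginals and conditionals. It uses no facts about permutations and no division, so zero probabilities are allowed. We also replace their case analysis of logistic conditionals by an orthogonality argument. This gives a stronger conclusion: over an alphabet of size $K$, each variable is dependent on at most $K-1$ others. In particular, a consistent binary logistic model splits into independent singletons and pairs.

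## 1 INTRODUCTION

Masked prediction, as in BERT (Devlin et al., 2019), trains one network to answer many probabilistic questions. For a position $i$ and a visible set $S$, the network returns an estimate $f_{i|S}$ of $p(x_i\mid x_S)$. Nothing in training forces these answers to agree with one another. When does a single joint distribution account for all of them?

The main theorem of Majid et al. (2025), stated as their Theorems 4.4 and 4.6, gives two answers: *autoregressive path consistency* and *swap consistency* are each necessary and sufficient. The substantial direction leads from swaps to a joint, and their proof of it has three stages. They connect any two orders by adjacent transpositions to obtain a common product. They normalize that product by a nested sum. They then choose a new order for every pair $(i,S)$ and compute the two marginals whose ratio should be $f_{i|S}$.

Our first contribution is a proof that avoids these stages. We write down a candidate for every marginal at the outset and verify the chain rule for the candidates by induction on $|S|$. Integrating that identity in one variable shows that the candidates are the marginals of a probability distribution. Independence of the order is then a consequence. The theorem is elementary, and the gain is that its sufficiency direction now rests on a single identity.

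Our second contribution concerns the longest proof in their paper, that of Theorem 4.9 on logistic parameterizations, which solves the swap equations case by case in nearly a hundred numbered equations. We obtain a stronger result by counting orthogonal vectors. It shows that the dependent blocks of three or more variables permitted in their statement never occur, so the converse direction of that statement needs a correction. Both of our proofs are self-contained. We do not revisit their results on complementary conditioning sets.

**Related Work.** *Conditionals given arbitrary finite sets* were studied earlier by Dalalyan and Nahapetian (2011), who characterize the one-point systems that arise from strictly positive random fields. We have consulted only the abstract of that paper, so our comparison of proofs does not extend to it. For positive conditionals, Kim (2026) proves that order independence is equivalent to the swap identities, again through adjacent transpositions. Klötergens et al. (2026) treat two variables, where integrating the swap identity gives the marginals. Our proof reduces to this observation when $d=2$.

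The ingredients of our argument have precedents. Shih et al. (2022) evaluate marginals in any-order models by multiplying conditionals in a fixed order, and Liu et al. (2024) impose the chain rule between learned marginals and conditionals as a training constraint. We show that the swaps force the former products to satisfy the latter constraint. The induction follows the familiar local-to-global pattern of the diamond lemma (Newman, 1942). Fernández and Maillard (2006) likewise add one site at a time to construct Gibbs specifications.

For logistic models, reading a pairwise joint off its conditionals goes back to Besag (1974). The three-variable identity that we derive is the condition for a *perfect* contingency table (Darroch, 1962). Its binary case is closely related to classical results on collapsibility of odds ratios (Simpson, 1951; Whittemore, 1978; Wermuth, 1987). What we add is that consistency forces this identity on every triple of variables, which bounds the degree of the dependence graph.

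## 2 PRELIMINARIES

Let $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_d$, where each factor carries a $\sigma$-finite measure, such as counting or Lebesgue measure. In the discrete case, integrals are sums. Identities may be read everywhere throughout, or almost everywhere throughout; the proofs are the same.

Write $[d]=\{1,\dots,d\}$ and $x_S=(x_i)_{i\in S}$. For $i\notin S$, abbreviate $S\cup\{i\}$ to $S+i$. A *conditional* $f_{i|S}$ is a finite, nonnegative, measurable function of $(x_i,x_S)$ with $\int f_{i|S}\,dx_i=1$. The family $\mathcal F_p$ contains one conditional for every $S\subseteq[d]$ and $i\notin S$. For a probability density $q$, we denote its marginal on $S$ by $q_S$, so $q_\emptyset=1$. All functions in an identity are evaluated at the same point $x$, which we omit.

**Definition 2.1** (Consistency). *A family of conditionals is consistent if there is a probability density $q$, called its joint, such that every member satisfies*

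$$q_{S+i}=q_S\,f_{i|S}. \tag{1}$$

This says that $f_{i|S}=q(x_i\mid x_S)$ wherever the right side is defined.

## 3 GENERAL CONDITIONING SETS

We begin with the two criteria of Majid et al. (2025). All proofs for this section appear in Appendix A.

**Definition 3.1** (Autoregressive Path and Swap Consistency). *The family $\mathcal F_p$ is autoregressive path consistent if*

$$g_\sigma=\prod_{m=1}^d f_{\sigma(m)|\{\sigma(1),\dots,\sigma(m-1)\}} \tag{2}$$

*is the same for all permutations $\sigma$ of $[d]$. A family of conditionals is swap consistent if*

$$f_{i|S}\,f_{j|S+i}=f_{j|S}\,f_{i|S+j} \tag{3}$$

*for all $S$ and distinct $i,j\notin S$ for which it contains these four conditionals.*

If a joint exists, its marginal on $S$ can be computed by revealing the variables of $S$ in increasing order. That product makes sense whether or not a joint exists, and we take it as our starting point.

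**Definition 3.2** (Sorted Products). *Set $r_\emptyset=1$ and*

$$r_{R+j}=r_R\,f_{j|R}\qquad\text{whenever } j \text{ exceeds every element of } R. \tag{4}$$

Thus $r_S$ is defined for every $S$ and depends only on $x_S$. The idea of the proof is that swaps remove the restriction on $j$ in (4).

**Theorem 3.3** (Necessary and Sufficient Conditions for Consistency). *The following are equivalent.*

*(a) $\mathcal F_p$ is consistent.*

*(b) $\mathcal F_p$ is autoregressive path consistent.*

*(c) For all $S$ and distinct $i,j\notin S$, the swap identity (3) holds wherever $r_S>0$.*

*In that case the joint is unique and equals $g_\sigma$ for every $\sigma$. Moreover, any family of conditionals with a joint $q$ satisfies its swap identities wherever $q_S>0$.*

This contains Theorems 4.4 and 4.6 of Majid et al. (2025). Swap consistency always implies (c), so it is sufficient. Their definition of consistency requires $q(x_i\mid x_S)$ to be defined at every point, that is, $q_S>0$, and then the last sentence gives necessity.

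When zeros are allowed, the qualification in (c) cannot be dropped. On $\{1,2\}^3$, let every $f_{1|S}$ be the point mass at $1$. Let all other conditionals be uniform, except that $f_{2|\{1\}}$ is nonuniform when $x_1=2$. The family is consistent, since this context has probability zero, but (3) fails there for $S=\{1\}$.

The proof also shows that most swap identities are redundant when $d$ is large.

**Corollary 3.4.** *In condition (c), it suffices to check the identities in which $j$ exceeds every element of $S+i$. These are $(d-2)2^{d-1}+1$ of the $\binom d2 2^{d-2}$ swap identities.*

### 3.1 On Logistic Parameterization of Conditionals

Now let every variable take values in $[K]$. The logistic model of Majid et al. (2025) has parameters $w_v,z_{i,j},z_{i,j,u}\in\mathbb R^D$, for $i,j\in[d]$ and $u,v\in[K]$, and conditionals

$$f_{i|S}(x_i,x_S)=\frac{\exp\big(w_{x_i}^\top\psi_i(x_S)\big)}{\sum_{v}\exp\big(w_v^\top\psi_i(x_S)\big)},\qquad \psi_i(x_S)=\sum_{j\in S}z_{i,j,x_j}+\sum_{j\notin S}z_{i,j}. \tag{5}$$

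Given a distribution $p$, call distinct indices $i,j$ *neighbors* if $X_i$ and $X_j$ are dependent under $p$.

**Theorem 3.5.** *If the conditionals (5) are consistent with joint $p$, then every index has at most $K-1$ neighbors. For $K=2$ and any $D\ge1$, a distribution $p$ is the joint of such a model if and only if it is strictly positive and*

$$p=\prod_{B\in\mathcal B}p_B \tag{6}$$

*for some partition $\mathcal B$ of $[d]$ into sets of size one or two.*

Theorem 4.9 of Majid et al. (2025) concerns $K=2$ and also permits blocks of three or more variables whose distribution depends only on the counts of the two symbols. Theorem 3.5 implies its "only if" direction, which is the direction proved in their appendix.

Its "if" direction is false when read as saying that every such distribution is attained. On $\{1,2\}^3$, give mass $1/5$ to each constant string and $1/10$ to each of the other six. This distribution depends only on counts. Its one-variable marginals are uniform, and any two variables agree with probability $3/5$. Hence every index has two neighbors, which Theorem 3.5 forbids.

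## 4 CONCLUSION

Swap consistency makes the sorted products obey the chain rule, and this alone yields the joint distribution. For logistic conditionals, consistency makes the interactions at each variable orthogonal, which leaves room for only one when the variable is binary. That argument relies on the logits being additive. The question raised by Majid et al. (2025), of which joints deeper networks can represent consistently, is not answered here.

## A PROOFS FOR GENERAL CONDITIONING SETS

### A.1 Proofs of Theorem 3.3 and Corollary 3.4

*Proof of Theorem 3.3.* **Swaps give a joint: (c) ⇒ (a).** We show by induction on $|S|$ that

$$r_{S+i}=r_S\,f_{i|S}\qquad\text{for all } i\notin S. \tag{7}$$

If $i$ exceeds every element of $S$, in particular if $S=\emptyset$, this is (4). Otherwise write $S=R+j$ with $j=\max S>i$. Then

$$r_{S+i}\overset{(4)}{=}r_{R+i}\,f_{j|R+i}\overset{\text{ind.}}{=}r_R\,f_{i|R}\,f_{j|R+i}\overset{\text{(c)}}{=}r_R\,f_{j|R}\,f_{i|R+j}\overset{(4)}{=}r_S\,f_{i|S}. \tag{8}$$

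Integrating (7) gives $\int r_{S+i}\,dx_i=r_S$. Removing coordinates one at a time, we see that $q:=r_{[d]}$ has marginals $r_S$ and total mass $r_\emptyset=1$. So (7) is (1).

**A joint makes all orders agree: (a) ⇒ (b).** Starting from $q_\emptyset=1$ and applying (1) along $\sigma$ gives $q=g_\sigma$. This also proves uniqueness.

**Agreement of orders gives swaps: (b) ⇒ (c).** Let $\sigma$ list $S$ in increasing order, then $i,j$, then the remaining indices. Let $\sigma'$ be the same list with $i$ and $j$ exchanged. Integrate the remaining variables out of $g_\sigma=g_{\sigma'}$, last one first. Each integration deletes the last factor on both sides, leaving $r_Sf_{i|S}f_{j|S+i}=r_Sf_{j|S}f_{i|S+j}$.

Finally, for any family with a joint $q$, equation (1) shows that each side of (3), multiplied by $q_S$, equals $q_{S+i+j}$. □

*Proof of Corollary 3.4.* Equation (8) uses only the stated identities. For each $j\ge2$, there are $(j-1)2^{j-2}$ choices of $i$ and $S$ inside $[j-1]$, and $\sum_{j=2}^d(j-1)2^{j-2}=(d-2)2^{d-1}+1$. □

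### A.2 Proof of Theorem 3.5

*Proof.* Suppose that (5) has joint $p$. Then $p$ is a product of positive conditionals, so it is strictly positive. Write $p_i$ and $p_{ij}$ for its one- and two-variable marginals, and put

$$c_{ij}=\frac{p_{ij}}{p_i\,p_j}.$$

Indices $i,j$ are neighbors exactly when $c_{ij}\not\equiv1$. Let $\mathbb E_i$ denote the average over $x_i\sim p_i$ with the other coordinates fixed, so that $\mathbb E_i c_{ij}=\mathbb E_j c_{ij}=1$.

**Step 1: The pairs determine every marginal.** Let $\propto_i$ denote equality up to a positive factor that does not depend on $x_i$. Since $\psi_i(x_S)=\sum_{j\in[d]} z_{i,j}+\sum_{j\in S}(z_{i,j,x_j}-z_{i,j})$, equations (1) and (5) give

$$p_{S+i}\ \propto_i\ a_i(x_i)\prod_{j\in S}b_{ij}(x_i,x_j)$$

for positive functions $a_i,b_{ij}$ that do not depend on $S$. Taking $S=\emptyset$ shows $a_i\propto_i p_i$, and taking $S=\{j\}$ then shows $b_{ij}\propto_i c_{ij}$. Hence $p_{S+i}\propto_i p_i\prod_{j\in S}c_{ij}$. For $A\subseteq[d]$, define $\kappa_A$ by

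$$p_A=\kappa_A\prod_{i\in A}p_i\prod_{\substack{i,j\in A\\ i<j}}c_{ij}. \tag{9}$$

By what we have just shown, $\kappa_A$ does not depend on $x_i$ for any $i\in A$. It is therefore a constant.

**Step 2: The interactions at one index are orthogonal.** For a triple $A=\{i,j,k\}$, equation (9) reads $p_A=\kappa_A\,p_{jk}\,p_i\,c_{ij}c_{ik}$. Summing over $x_i$ and dividing by $p_{jk}$ gives $1=\kappa_A\,\mathbb E_i[c_{ij}c_{ik}]$. Applying $\mathbb E_j$ gives $\kappa_A=1$. Therefore

$$\mathbb E_i\big[(c_{ij}-1)(c_{ik}-1)\big]=0\qquad\text{for all }x_j,x_k. \tag{10}$$

For each neighbor $j$ of $i$, fix a value of $x_j$ for which $c_{ij}-1$ is a nonzero function of $x_i$. By (10), these functions are pairwise orthogonal. They lie in the mean-zero subspace of $L^2(p_i)$, which has dimension $K-1$. So $i$ has at most $K-1$ neighbors.

**Step 3: The binary case.** Let $K=2$. The pairs of neighbors are disjoint, and together with the remaining singletons they form a partition $\mathcal B$. Equation (9) for $A=[d]$ becomes $p=\kappa_{[d]}\prod_{B\in\mathcal B}p_B$, and summing over $x$ gives $\kappa_{[d]}=1$.

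Conversely, let $p>0$ satisfy (6). Then $p(x_i\mid x_S)=p_i\prod_{j\in S}c_{ij}$, since both sides equal $p_{ij}/p_j$ if $i$ is paired with some $j\in S$, and equal $p_i$ otherwise. Choose a unit vector $e\in\mathbb R^D$ and set $w_1=0$, $w_2=e$, and, for $j\ne i$,

$$z_{i,i}=e\log\frac{p_i(2)}{p_i(1)},\qquad z_{i,j}=0,\qquad z_{i,j,u}=e\log\frac{c_{ij}(x_i=2,\,x_j=u)}{c_{ij}(x_i=1,\,x_j=u)}.$$

Then (5) has the same log-odds as $p(x_i\mid x_S)$, so the two conditionals coincide. □
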